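# Square-Root Regret for Multi-Player Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m$ players repeatedly chooses subsets of $d$ arms from a common family. The players have no communication channel, and an arm chosen by two of them yields the maximal loss. Bubeck, Li, Peres and Sellke (2020) asked what regret is possible in this game. We show that for every family of sets of size at most $k$, collision information and shared randomness suffice for regret $\tilde{\mathcal O}((mk)^{3/2}\sqrt{dT})$. The bound holds with high probability against adaptive adversaries, even if each player sees only the total loss of its own set. Against oblivious adversaries, it holds in expectation without shared randomness. In our strategy, one player steers the others by occasionally vetoing a shared random schedule, and the expected cost of these vetoes is offset by negative terms in the regret. The common family matters: three players with different action sets can be forced to suffer regret $\Omega(T^{3/5})$.

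## 1 Introduction

Let $\mathcal A$ be a family of non-empty subsets of $[d]$ of size at most $k\le d$, such as the paths or the matchings of a graph. We call the elements of $[d]$ *arms* and the members of $\mathcal A$ *actions*. A team of $m\ge2$ players, labelled $1,\dots,m$, plays for $T\ge 2$ rounds.

In round $t$, an adversary chooses $\ell_t\in[0,1]^d$, and each player $i$ simultaneously chooses $A_{t,i}\in\mathcal A$. For each arm $e\in A_{t,i}$, the player pays $\ell_t(e)$ if it is alone on $e$, and pays $1$ otherwise. It observes only the sum $c_{t,i}$ of these payments and one bit telling whether any of its arms collided. This is *bandit* feedback. Our upper bounds therefore also hold under *semi-bandit* feedback, where the payments are observed arm by arm.

Let $\mathcal U$ be the family of all unions of $m$ pairwise disjoint actions, and assume $n:=|\mathcal U|\ge2$. The team wants to minimize

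$$
R_T:=\sum_{t=1}^T\sum_{i=1}^m c_{t,i}-\min_{U\in\mathcal U}\sum_{t=1}^T\langle \ell_t;U\rangle. \tag{Regret}
$$

An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary knows the strategies and all past actions, but does not see the players' random bits. The players have *shared randomness* if they can read a common sequence of random bits.

The case $k=1$ is the adversarial multi-player bandit problem. Bubeck et al. (2020) obtained $\tilde{\mathcal O}(\sqrt T)$ regret for it with two players, and listed the combinatorial version as an open problem (their Section 2.5, Problem 4). In their strategy, one player rarely moves while the other learns on the remaining arms. General families leave no room for this. For $m=2$ and

$$
\mathcal A=\big\{\{1,2,5\},\ \{3,4\},\ \{1,3,6\},\ \{2,4\}\big\},
$$

there are two disjoint pairs of actions, and every unilateral change causes a collision.

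The team must therefore move together, and announcing a move through collisions is costly. If the team rarely changes its actions, an adaptive adversary can predict them. If it samples from a common distribution that is refreshed every $\tau$ rounds, the usual analysis gives $\sqrt{T\tau}+T/\tau$, which is at best $T^{2/3}$. We show that the team can change its sampling distribution almost every round and still have regret of order $\sqrt T$.

**Contributions.**

1. For every $\mathcal A$ and $m$, we give a strategy with regret $\tilde{\mathcal O}(mk\sqrt{dT\log n})$, with high probability against adaptive adversaries (Theorem 3.1). Up to logarithms, this is the guarantee of centralized exponential weights on $\mathcal U$ with bandit feedback. We are not aware of an earlier published $\sqrt T$ bound for general families, even for two players and an oblivious adversary.
2. We remove the shared randomness when the adversary is oblivious (Corollary 3.2).
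3. As a complement, we show that Theorem 3.1 fails for players with different action sets, although they all face the same losses (Theorem 4.1).

**Outline.** Section 2 develops the strategy, Algorithm 1. Sections 3 and 4 state the results for common and for different action sets. Section 5 discusses related work and Section 6 concludes. Appendix A details the subroutines and Appendix B contains the remaining proofs.

**Notation.** We identify sets with their indicator vectors, and $\tilde{\mathcal O}$ hides logarithmic factors. For a confidence level $\delta\in(0,1)$, we set

$$
L:=mk,\qquad F:=\lceil\log_2m\rceil,\qquad \Lambda:=\log(16dT/\delta).
$$

The team pays at most $L$ per round. Note that $m\le d$ and $\log n\le mk\log d$.

For a distribution $\mu$ and a function $f$ on $\mathcal U$, we write $\mu(f)$ for the mean and $\mathrm{Var}_\mu(f)$ for the variance. We write $\Sigma(\mu):=\sum_U\mu(U)UU^\top$, and all inverses are taken on the span of $\mathcal U$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho$ with $U^\top\Sigma(\rho)^{-1}U\le d$ for all $U\in\mathcal U$. A *profile* is an ordered tuple of $m$ pairwise disjoint actions.

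## 2 Steering a team by vetoes

Player 1 is the *leader*, and it is the only player that uses its observed losses. For each $U\in\mathcal U$, fix a partition of $U$ into $m$ actions. To *play $U$*, the team assigns these actions to the players by a fresh, shared, uniformly random permutation. Then $m$ times the leader's loss is an unbiased estimate of $\langle\ell_t;U\rangle$. The leader thus faces a linear bandit problem on $\mathcal U$, and the difficulty is to make the others follow its decisions.

**Signals.** We group the rounds into *frames* of $F$ rounds. Suppose that all players know a reference profile for each round of a frame. The frame can then carry one bit from the leader to everyone.

In its $r$-th round, each player $i\le2^{r-1}$ already knows the bit. If the bit is $1$ and $i+2^{r-1}\le m$, player $i$ copies the reference action of player $i+2^{r-1}$. All other players use their own reference actions. Player $i+2^{r-1}$ sees a collision exactly when the bit is $1$.

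Sending $0$ is therefore ordinary play. We call a frame that sends $1$ in place of ordinary play an *alarm*. Longer messages are sent in additional frames with a fixed reference profile, at a cost of at most $LF$ per bit.

**Vetoes.** Suppose that all players know a distribution $\mu$ with full support on $\mathcal U$. The leader alone knows a function $h$ with $\mu(h)=0$. It wants a schedule for the next $N$ rounds whose entries are independent, with law close to $(1+h)\mu$. Define

$$
v:=N\mu(h^2),\qquad u:=v+2\Lambda\sqrt v,\qquad \bar h:=h^c-\mu(h^c), \tag{1}
$$

where $h^c$ is $h$ clipped to $[-c,c]$ with $c:=\min\{\sqrt v,1/4\}$.

The shared randomness provides independent proposals $z^1,z^2,\ldots\in\mathcal U^N$ with law $\mu^{\otimes N}$. The leader examines them in order and privately accepts a proposal $z$ with probability

$$
\min\Big\{1,\ e^{-u}\prod_{s=1}^N\big(1+\bar h(z_s)\big)\Big\}. \tag{Accept}
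$$

Let $I$ be the first accepted index. The team uses $z^1$ by default, so the leader has to speak only if $I>1$.

**Lemma 2.1.** *Let $\varepsilon:=2e^{-\Lambda}$ and $q:=(1+\bar h)\mu$.*

*(a) $q$ is a distribution with $\mu/2\le q\le3\mu/2$, and $N\mu(|h-\bar h|)\le2u$.*

*(b) $\log\mathbb E[I]\le u+2\varepsilon$.*

*(c) The schedule $z^I$ is independent of $(I,z^1,\dots,z^{I-1})$, and its law is within total variation distance $\varepsilon$ of $q^{\otimes N}$.*

*Proof.* See Appendix A.1. ∎

Part (c) is what protects the team against an adaptive adversary. The adversary sees whether the leader speaks and what it says, but this reveals nothing about the accepted schedule.

**Paying for vetoes.** An *epoch* consists of $2^J$ frames, that is, $\tau:=2^JF$ rounds, not counting message frames. The base distribution $\mu$ is fixed during an epoch. For $0\le j\le J$, we partition the epoch into *blocks* of level $j$, each made of $2^j$ consecutive frames. Let $B_j(t)$ be the level-$j$ block that contains round $t$. Every block of level $j<J$ is the left or the right half of its parent.

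Given loss estimates $\hat f_t:\mathcal U\to\mathbb R$, let $\Delta_B:=\sum_{t\in B}\hat f_t$, and let $\Delta$ be the sum over the whole epoch. For a left block, set $h_B:=0$. For a right block $B$ with left sibling $B^-$, set

$$
h_B:=-\beta\big(\Delta_{B^-}-\mu(\Delta_{B^-})\big).
$$

Define $v_B,u_B,\bar h_B$ by (1), where $N=|B|$ is the number of rounds in $B$. Each block of level $j<J$ has its own schedule, and each round follows the schedule of a random level $j\sim\pi$. We choose

$$
\pi_j:=\frac{J-j}{Z}\quad(0\le j<J),\qquad Z:=\frac{J(J+1)}2,\qquad \beta:=\frac1{36ZF\Lambda L\tau},\qquad \eta:=\frac\beta{8Z}. \tag{2}
$$

Finally, let

$$
g_t:=\sum_{j<J}\pi_jh_{B_j(t)},\qquad \bar g_t:=\sum_{j<J}\pi_j\bar h_{B_j(t)},\qquad p_t:=(1+\bar g_t)\mu .
$$

The intended sampling distribution in round $t$ is $p_t$. The weights $\pi_j$ decrease linearly so that the tilts produce a gain at every level.

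**Lemma 2.2.** *In every epoch, and for arbitrary functions $\hat f_t$,*

$$
\sum_t\mu(g_t\hat f_t)+9LF\sum_Bu_B+4\eta\,\mathrm{Var}_\mu(\Delta)\ \le\ \beta F\sum_t\mu(\hat f_t^{\,2})+5LFJ\Lambda .
$$

*Proof.* See Appendix B.1. ∎

The first term on the left is the change in estimated loss caused by the tilts. The second bounds the cost of vetoes and clipping. The third is the price of keeping $\mu$ fixed for a whole epoch. The last two terms can be large, but the first is then negative enough to compensate for both.

**Description of Algorithm 1.** Across epochs, the team runs exponential weights with the exploration distribution $\rho$ and a confidence bonus $\sigma$ (Lines 3 and 10). Within an epoch, exactly one right block begins at each frame other than the first, so one bit per frame is enough for the vetoes. Indeed, if frames are numbered from $0$, frame $s\ge1$ starts a right block of level $j$ exactly when $s/2^j$ is odd. The two kinds of messages are specified in Appendix A.2.

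> **Algorithm 1: Exponential weights with vetoes**
>
> 1. **Input:** $J$. Set $\tau=2^JF$, $\gamma=d/\tau$, the parameters (2), and $\Theta\equiv0$.
> 2. **For** each epoch, run Lines 3–10.
> 3. All players compute $w\propto e^{-\eta\Theta}$, $\ \mu=(1-\gamma)w+\gamma\rho$ and $\sigma(U)=2L^2\,U^\top\Sigma(\mu)^{-1}U$.
> 4. For each block $B$ of level below $J$, they draw shared independent proposals $z^{B,1},z^{B,2},\ldots\sim\mu^{\otimes B}$ and set $I_B=1$.
> 5. **For** each frame of the epoch, run Lines 6–9.
> 6. If a right block $B$ begins, the leader obtains an index $I$ from (Accept) with $h=h_B$. Otherwise $I=1$.
> 7. In each round $t$ of the frame, the players draw a shared level $j\sim\pi$. Let $U_t$ be the entry for round $t$ of $z^{B',I_{B'}}$, where $B'=B_j(t)$. The reference profile is the randomly permuted partition of $U_t$.
> 8. **If $I=1$,** the team plays the reference profiles. After round $t$, the leader privately draws $Y_t\sim L\cdot\mathrm{Bernoulli}(c_{t,1}/k)$ and sets $\hat f_t(U)=Y_t\,U^\top\Sigma(p_t)^{-1}U_t$.
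> 9. **If $I>1$,** the frame is an alarm, and $\hat f_t=0$ in its rounds. The leader then sends $I$, and all players set $I_B=I$.
> 10. After the last frame, the leader sends a function $\tilde\Delta$ with $\|\tilde\Delta-\Delta\|_\infty\le1$. All players set $\Theta\leftarrow\Theta+\tilde\Delta-\eta\tau\sigma$.

## 3 Teams with a common action set

Let $\tau_0:=\Lambda^{-2}\sqrt{dT/\log n}$. If $\tau_0<2d$, then $LT\le2\Lambda^2L\sqrt{dT\log n}$, and every strategy satisfies the bound below. Otherwise we use Algorithm 1.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and suppose $\tau_0\ge2d$. Run Algorithm 1 with the least $J$ such that $2^JF\ge\tau_0$. Against every adaptive adversary, with probability at least $1-\delta$,*

$$
R_T\ \le\ C\,mk\sqrt{dT\log n}\ \log^5\!\Big(\frac{16dT}\delta\Big),
$$

*where $C$ is a universal constant. In particular, $R_T=\tilde{\mathcal O}\big((mk)^{3/2}\sqrt{dT}\big)$.*

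*Proof.* See Appendix B.2. ∎

The dependence on $d$ and $T$ is optimal up to logarithms. For $k=1$ and $d\ge2m$, even a central controller suffers regret $\Omega(\sqrt{mdT})$ for large $T$ (see Audibert et al., 2014; Bubeck et al., 2020). We do not claim that the dependence on $m$ and $k$ is optimal.

Shared randomness cannot be dropped from Theorem 3.1. Without it, an adaptive adversary forces linear regret already for two players and three arms (Bubeck et al., 2020, Proposition 1). It can be dropped when the adversary is oblivious.

**Corollary 3.2.** *For every $\mathcal A$ and $m$, there is a strategy that uses only private randomness and satisfies*

$$
\mathbb E[R_T]=\mathcal O\big(mk\sqrt{dT\log n}\,\log^5(dT)\big)
$$

*against every oblivious adversary.*

*Proof.* See Appendix B.3. ∎

## 4 Teams with different action sets

Suppose now that player $i$ chooses from its own family $\mathcal A_i$, and that the benchmark is the best collision-free choice of one action per player. The leader can no longer sample the losses of the others. A player who sees its own losses drift then cannot tell whether the drift matters to the team. Consider

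$$
\mathcal A_1=\{\{1\},\{2\}\},\qquad\mathcal A_2=\{\{2\},\{3\}\},\qquad\mathcal A_3=\{\{3\},\{4\}\}. \tag{Chain}
$$

**Theorem 4.1.** *There is a constant $c>0$ such that, for all sufficiently large $T$, some adaptive adversary forces $\mathbb E[R_T]\ge cT^{3/5}$ in the game (Chain). This holds for every strategy, even with collision information and shared randomness.*

*Proof.* See Appendix B.4. ∎

## 5 Related work

**Adversarial multi-player bandits.** The results we know of concern $k=1$; see the survey of Boursier and Perchet (2022). Alatur et al. (2020) obtain regret of order $T^{2/3}$. We follow them in using one coordinator that learns from its own feedback under a random assignment of the arms. Signalling through deliberate collisions appears there and in Boursier and Perchet (2019).

Bubeck et al. (2020) reach $\tilde{\mathcal O}(d^2\sqrt T)$ for two players with collision information. Without collision information, they and Shi and Shen (2021) obtain slower rates. Gan (2026) recently proved an expected regret of $\tilde{\mathcal O}(m^{3/2}\sqrt{dT})$ against oblivious adversaries, with neither collision information nor shared randomness. For $k=1$, that result is stronger than Corollary 3.2. Theorem 3.1 assumes both resources, and in return covers arbitrary families and adaptive adversaries.

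**Combinatorial bandits.** Exponential weights with a least-squares estimator is the standard centralized method (Cesa-Bianchi and Lugosi, 2012; Bubeck et al., 2012). Its rate is optimal up to logarithms over worst-case families (Cohen et al., 2017). Our confidence bonus follows Bartlett et al. (2008); see also Zimmert and Lattimore (2022). We compute the bonus from the base distribution so that it never has to be transmitted.

**Sampling with little communication.** Conveying a sample by its index in a shared list of proposals is a standard tool (Harsha et al., 2010), and so is conveying information by silence (Dhulipala et al., 2010). Lemma 2.1 is a version of rejection sampling for nearby distributions, in which the first proposal is usually accepted.

**Multiple time scales.** The dyadic decomposition of running sums is familiar from private counting (Dwork et al., 2010). Kapralov and Panigrahy (2011) profit from trends at several scales in bit prediction. The new step here is Lemma 2.2, which charges the communication at each scale to the gain at that scale. Low-switching methods (Geulen et al., 2010) save communication in a different way, by repeating actions, and they need an oblivious adversary (Altschuler and Talwar, 2018).

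## 6 Conclusion

Players with a common combinatorial action set can achieve $\sqrt T$ regret against adaptive adversaries, even when none of them can move alone. Several questions remain. We have not determined the optimal dependence on $m$ and $k$, removed the collision information, or characterized the asymmetric games that admit $\sqrt T$ regret. Our results are also information-theoretic. Algorithm 1 is not efficient in general, and deciding whether $\mathcal U$ is non-empty is already the set packing problem.

## Appendix A Subroutines

### A.1 The veto sampler

*Proof of Lemma 2.1.* If $v=0$, then $h=\bar h=0$, the first proposal is always accepted, and all claims hold. Assume $v>0$.

(a) We have $\mu(\bar h)=0$ and $|\bar h|\le2c\le1/2$, which gives the claim on $q$. Since $(|x|-c)_+\le x^2/(4c)$, we have $\mu(|h-h^c|)\le\mu(h^2)/(4c)$. The same bound holds for $|\mu(h^c)|=|\mu(h^c-h)|$. Hence

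$$
N\mu(|h-\bar h|)\le\frac v{2c}=\max\{\sqrt v/2,\,2v\}\le2u .
$$

(b) Let $P=\mu^{\otimes N}$, $Q=q^{\otimes N}$ and $\lambda=1/(2\sqrt v)$. Then $|\lambda\bar h|\le1$ and $\mu(\bar h^2)\le\mu((h^c)^2)\le v/N$. Moreover, $q(\bar h)=\mu(\bar h^2)$ and $q(\bar h^2)\le\frac32\mu(\bar h^2)$. Using $e^x\le1+x+x^2$ for $x\le1$, we get

$$
\mathbb E_{z\sim Q}\exp\Big(\lambda\sum_s\bar h(z_s)\Big)\le\exp\Big(\lambda v+\tfrac32\lambda^2v\Big)=e^{\lambda v+3/8}.
$$

We have $Q(z)/P(z)\le\exp(\sum_s\bar h(z_s))$ and $\lambda(u-v)=\Lambda$. Markov's inequality therefore gives

$$
Q\big(\{z:Q(z)>e^uP(z)\}\big)\le e^{3/8-\Lambda}\le\varepsilon .
$$

So the measure $Q':=\min\{Q,e^uP\}$ has total mass $\kappa\ge1-\varepsilon$. A proposal equals $z$ and is accepted with probability $e^{-u}Q'(z)$. Thus $I$ is geometric with mean $e^u/\kappa$, and

$$
\log\mathbb E[I]\le u-\log(1-\varepsilon)\le u+2\varepsilon .
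$$

(c) The trials are independent. Given $I$ and the rejected proposals, the accepted proposal therefore has law $Q'/\kappa$. Both $Q'/\kappa$ and $Q$ dominate $Q'$, so their total variation distance is at most $1-\kappa\le\varepsilon$. ∎

### A.2 Messages

**Indices.** An index $I\ge2$ is sent with the Elias gamma code, a prefix code of length $2\lfloor\log_2I\rfloor+1$. Including the alarm, this takes at most $4\log_2I\le6\log I$ frames. A veto thus costs at most $6LF\log I$. This bound also covers $I=1$, when nothing is sent.

**Epoch summaries.** Fix a basis of the span of $\mathcal U$, chosen from $\mathcal U$ to have maximal volume. By Cramer's rule, every $U\in\mathcal U$ has coefficients in $[-1,1]$ in this basis (Awerbuch and Kleinberg, 2008).

The function $\Delta$ is linear in $U$. The leader sends its values on the basis, rounded to multiples of $1/d$, and $\tilde\Delta$ is their linear extension. Then $\|\tilde\Delta-\Delta\|_\infty\le1$. By (5) below, $\|\Delta\|_\infty\le2L\tau^2$. Since $L\le d^2$ and $\tau\le T$, a message of fixed length $\mathcal O(d\Lambda)$ suffices. It costs $\mathcal O(LFd\Lambda)$.

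## Appendix B Omitted proofs

### B.1 Proof of Lemma 2.2

Let $S_j$ be the sum of $\mathrm{Var}_\mu(\Delta_B)$ over the blocks $B$ of level $j$. In particular, $S_J=\mathrm{Var}_\mu(\Delta)$.

**Gain of the tilts.** For a right block $B$,

$$
\sum_{t\in B}\mu(h_B\hat f_t)=-\beta\,\mathrm{Cov}_\mu(\Delta_{B^-},\Delta_B).
$$

Over the right blocks of level $j$, these covariances sum to $(S_{j+1}-S_j)/2$. Summation by parts gives

$$
\sum_t\mu(g_t\hat f_t)=-\frac\beta{2Z}\sum_{j=0}^{J-1}(J-j)(S_{j+1}-S_j)=-\frac\beta{2Z}\sum_{j=0}^{J}S_j+\frac\beta JS_0 . \tag{3}
$$

By Cauchy–Schwarz, $S_0\le F\sum_t\mu(\hat f_t^{\,2})$.

**Cost of the vetoes.** Put $K=9LF$, so that $\beta=1/(4ZK\Lambda\tau)$. Let $B$ be a right block and let $V=\mathrm{Var}_\mu(\Delta_{B^-})$, so that $v_B=|B|\beta^2V$. Using $|B|\le\tau$ and $2ab\le a^2+b^2$, we get

$$
Kv_B\le\frac{\beta V}{4Z},\qquad 2K\Lambda\sqrt{v_B}\le\frac{\beta V}{4Z}+4Z\beta K^2\Lambda^2|B|=\frac{\beta V}{4Z}+\frac{K\Lambda|B|}\tau .
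$$

Left blocks have $u_B=0$, and the lengths of the right blocks sum to $J\tau/2$. Hence

$$
K\sum_Bu_B\le\frac\beta{2Z}\sum_{j=0}^{J-1}S_j+\frac{K\Lambda J}2 .
$$

Adding this inequality and the identity $4\eta S_J=\frac\beta{2Z}S_J$ to (3) proves the lemma. ∎

### B.2 Proof of Theorem 3.1

We use a standard Freedman-type inequality; see Beygelzimer et al. (2011).

**Lemma B.1.** *Let $(\mathcal F_t)$ be a filtration and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Fix $\lambda>0$. Let $X_1,\dots,X_s$ be random variables such that $X_t$ is $\mathcal F_{t+1}$-measurable and $|\lambda X_t|\le1$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$
\sum_tX_t\le\sum_t\mathbb E_t[X_t]+\lambda\sum_t\mathbb E_t[X_t^2]+\frac x\lambda .
$$

*Proof.* We have $\mathbb E_t[e^{\lambda X_t}]\le\exp(\lambda\mathbb E_t[X_t]+\lambda^2\mathbb E_t[X_t^2])$. Apply Markov's inequality to the resulting supermartingale. ∎

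The proof of the theorem has six parts. We first isolate the communication rounds and replace the schedules by exactly independent ones. We then bound the estimator, apply concentration and analyse the weights. The last part combines these bounds through Lemma 2.2.

**Reduction to live rounds.** Since $\tau_0\ge2d\ge2F$, we have $J\ge1$, $\tau_0\le\tau<2\tau_0$ and $\gamma\le1/2$. The condition $\tau_0\ge2d$ also gives $\tau_0\le T/(2\Lambda^4\log n)$, so $\tau\le T$. By (2),

$$
\beta L\tau\le1/36,\qquad \eta\Lambda L\tau\le1/288 .
$$

Continue the game after round $T$ with zero losses until $M:=\lceil T/\tau\rceil$ epochs are complete. This can only increase the regret. From now on, $t$ ranges over the $M\tau\le2T$ rounds outside message frames. The symbols $w,\mu,\sigma,\Delta$ refer to the current epoch, and $\sum_{\rm ep}$ denotes a sum over epochs.

Call a round *live* if it is not in an alarm. Set $f_t(U)=\langle\ell_t;U\rangle$ in live rounds and $f_t=0$ otherwise. Losses are non-negative, so Appendix A.2 gives

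$$
R_T\le\sum_tf_t(U_t)-\min_U\sum_tf_t(U)+6LF\sum_B\log I_B+\mathcal O(MLFd\Lambda), \tag{4}
$$

where $I_B$ denotes the accepted index of block $B$.

**Ideal schedules.** Consider the following modified process. When a right block $B$ begins, its index and its rejected proposals are drawn with their true joint law. Its accepted schedule is drawn independently of them, from $((1+\bar h_B)\mu)^{\otimes B}$.

The proposals of $B$ are not used before $B$ begins, and $h_B$ is determined at that time. So Lemma 2.1(c) applies conditionally on everything generated earlier. There are at most $2T$ right blocks. The true and the modified process can therefore be coupled to agree, except with probability $2T\varepsilon=4Te^{-\Lambda}$. We analyse the modified process.

In this process, nothing that happens before round $t$ depends on the entries of accepted schedules for rounds $t$ and later. We may therefore draw each entry in the round to which it belongs. Let $\mathcal F_t$ contain everything that precedes the draws of round $t$. This includes $\ell_t$, and the indices and rejected proposals of all blocks that have begun.

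Then $f_t$, $g_t$, $p_t$ and the event that $t$ is live are $\mathcal F_t$-measurable. In a live round, $U_t$ has conditional law $p_t$. The fresh permutation gives $\mathbb E_t[Y_t\mid U_t]=f_t(U_t)$.

**The estimator.** By Lemma 2.1(a),

$$
\Sigma(p_t)\succeq\tfrac12\Sigma(\mu)\succeq\tfrac\gamma2\Sigma(\rho).
$$

Hence $U^\top\Sigma(p_t)^{-1}U\le2U^\top\Sigma(\mu)^{-1}U\le2\tau$ for all $U\in\mathcal U$. Together with $0\le Y_t\le L$, this gives

$$
\begin{gathered}
\mathbb E_t[\hat f_t]=f_t,\qquad|\hat f_t|\le2L\tau,\qquad\mathbb E_t[\hat f_t(U)^2]\le\sigma(U)\le2L^2\tau,\\
\mu(\sigma)\le2L^2d,\qquad\mu(\hat f_t^{\,2})\le4L^2\tau .
\end{gathered} \tag{5}
$$

The fourth bound holds because $\sum_U\mu(U)\,U^\top\Sigma(\mu)^{-1}U$ is the rank of $\Sigma(\mu)$. For the fifth,

$$
\mu(\hat f_t^{\,2})\le2p_t(\hat f_t^{\,2})=2Y_t^2\,U_t^\top\Sigma(p_t)^{-1}U_t .
$$

In alarm rounds, the bounds on $\hat f_t$ hold trivially. We also record that $w\le2\mu$.

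**Concentration.** We establish four inequalities, (6)–(9), each of which fails with probability at most $e^{-\Lambda}$.

First, let $X_t=f_t(U_t)-w(\hat f_t)-\mu(g_t\hat f_t)$. Its conditional mean is

$$
\mathbb E_t[X_t]=\mu(f_t)-w(f_t)+\mu\big((\bar g_t-g_t)f_t\big)\le\gamma L+L\mu(|\bar g_t-g_t|).
$$

By Lemma 2.1(a), these means sum to at most $2\gamma LT+2L\sum_Bu_B$.

By (5), $\mu(h_B^2)\le\beta^2\tau^2\cdot4L^2\tau\le\tau$. Convexity then gives $\mu(g_t^2)\le\tau$, and also $\sum_t\mu(g_t^2)\le\sum_Bv_B\le\sum_Bu_B$. Next,

$$
w(\hat f_t)^2\le2\mu(\hat f_t^{\,2}),\qquad \mu(g_t\hat f_t)^2\le\mu(g_t^2)\,\mu(\hat f_t^{\,2}).
$$

With (5), these bounds imply

$$
|X_t|\le6L\tau,\qquad\mathbb E_t[X_t^2]\le15L^2d+6L^2d\,\mu(g_t^2).
$$

Apply Lemma B.1 with $\lambda=\eta$, and use $6\eta Ld\le1$:

$$
\sum_tf_t(U_t)\le\sum_{\rm ep}w(\Delta)+\sum_t\mu(g_t\hat f_t)+3L\sum_Bu_B+2\gamma LT+30\eta L^2dT+\frac\Lambda\eta . \tag{6}
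$$

Second, apply Lemma B.1 to $\hat f_t(U)$ with $\lambda=\eta$, and take a union bound over $U$:

$$
\sum_{\rm ep}\big(\Delta(U)-\eta\tau\sigma(U)\big)\le\sum_tf_t(U)+\frac{\Lambda+\log n}\eta\qquad\text{for all }U\in\mathcal U. \tag{7}
$$

Third, $\mu(\hat f_t^{\,2})$ lies in $[0,4L^2\tau]$ and has conditional mean at most $2L^2d$. Lemma B.1 with $\lambda=1/(4L^2\tau)$ gives

$$
\sum_t\mu(\hat f_t^{\,2})\le8L^2dT+4L^2\tau\Lambda . \tag{8}
$$

Fourth, divide each $I_B$ by its conditional mean at the start of $B$. The product of these ratios over all right blocks has expectation $1$. By Markov's inequality and Lemma 2.1(b),

$$
\sum_B\log I_B\le\sum_Bu_B+4T\varepsilon+\Lambda\le\sum_Bu_B+2\Lambda . \tag{9}
$$

**Exponential weights.** In each epoch, let

$$
y:=2\eta\big(w(\Delta)-\Delta\big),\qquad \zeta:=w\big(e^y\,1_{y>1}\big).
$$

We first show that $\zeta$ is negligible. For a fixed $U$, write $\Lambda y(U)=\sum_t\xi_t$, where $\xi_t=2\eta\Lambda\,(w(\hat f_t)-\hat f_t(U))$ and $t$ runs over the epoch. By (5),

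$$
|\xi_t|\le1,\qquad\mathbb E_t[\xi_t]\le2\eta\Lambda L\le\frac1{2\tau},\qquad\mathbb E_t[\xi_t^2]\le32\eta^2\Lambda^2L^2\tau\le\frac1{2\tau}.
$$

So $\mathbb E_t[e^{\xi_t}]\le e^{1/\tau}$, and $e^{\Lambda y(U)}$ has expectation at most $e$ given the history before the epoch. That history determines $w$. Since $e^y1_{y>1}\le e^{\Lambda y+1-\Lambda}$, we get $\mathbb E[\zeta]\le e^{2-\Lambda}$. Therefore $\sum_{\rm ep}\zeta\le1$, except with probability $Te^{2-\Lambda}$.

During an epoch, the potential $\sum_Ue^{-\eta\Theta(U)}$ is multiplied by

$$
w\big(e^{-\eta\tilde\Delta+\eta^2\tau\sigma}\big)\le e^{\eta-\eta w(\Delta)}\sqrt{w(e^y)\,w\big(e^{2\eta^2\tau\sigma}\big)},
$$

where we used Cauchy–Schwarz. We have $w(y)=0$ and $\mathrm{Var}_w\le2\,\mathrm{Var}_\mu$, so

$$
w(e^y)\le1+w(y^2)+\zeta\le1+8\eta^2\,\mathrm{Var}_\mu(\Delta)+\zeta .
$$

Also $2\eta^2\tau\sigma\le1$ and $w(\sigma)\le4L^2d$. Since $e^x\le1+2x$ on $[0,1]$,

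$$
w\big(e^{2\eta^2\tau\sigma}\big)\le1+16\eta^2\tau L^2d .
$$

The potential starts at $n$. For every $U$, its final value is at least

$$
\exp\Big(-\eta\sum_{\rm ep}\big(\Delta(U)+1-\eta\tau\sigma(U)\big)\Big).
$$

Taking logarithms, summing over epochs and using (7), we obtain

$$
\sum_{\rm ep}w(\Delta)\le\min_U\sum_tf_t(U)+4\eta\sum_{\rm ep}\mathrm{Var}_\mu(\Delta)+2M+16\eta L^2dT+\frac{2\log n+\Lambda+1}\eta . \tag{10}
$$

**Combining the bounds.** The total failure probability, including that of the coupling, is at most

$$
(4T+4+e^2T)\,e^{-\Lambda}\le\delta .
$$

Substitute (6), (9) and (10) into (4). The coefficient of $\sum_Bu_B$ is $3L+6LF\le9LF$. Moreover, $\gamma LT$ and $\eta L^2dT$ are both at most $LdT/\tau$, and $1\le M\le2T/\tau$. Hence

$$
R_T\le\Big[\sum_t\mu(g_t\hat f_t)+9LF\sum_Bu_B+4\eta\sum_{\rm ep}\mathrm{Var}_\mu(\Delta)\Big]+\mathcal O\Big(\frac{\log n+\Lambda}\eta+\frac{LFd\Lambda T}\tau\Big).
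$$

By Lemma 2.2 and (8), the bracket is at most

$$
\beta F\,(8L^2dT+4L^2\tau\Lambda)+5MLFJ\Lambda=\mathcal O\Big(\frac{L(d+FJ\Lambda)T}\tau\Big).
$$

Finally, $F$ and $J$ are $\mathcal O(\Lambda)$, so $1/\eta=288Z^2F\Lambda L\tau=\mathcal O(\Lambda^6L\tau)$. Therefore

$$
R_T=\mathcal O\Big(\Lambda^7L\tau\log n+\frac{\Lambda^3LdT}\tau\Big)=\mathcal O\big(\Lambda^5L\sqrt{dT\log n}\big),
$$

because $\tau_0\le\tau<2\tau_0$. ∎

### B.3 Proof of Corollary 3.2

We use the sampling argument of Newman (1991). Bubeck et al. (2020) also remove shared randomness from their two-player strategy by means of collisions.

Take $\delta=1/T$. We may assume $\tau_0\ge2d$, since otherwise the bound is trivial. For a value $\omega$ of the shared randomness and a fixed loss sequence $\ell$, let $r(\omega,\ell)\in[-LT,LT]$ be the regret of Algorithm 1, averaged over the leader's private coins. If $\bar R$ is the bound of Theorem 3.1, then $\mathbb E_\omega[r(\omega,\ell)]\le\bar R+L$.

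The losses influence the actions only through the variables $Y_t$. If $\|\ell-\ell'\|_\infty\le T^{-2}$, the two runs can therefore be coupled to have identical actions, except with probability $1/T$. On identical actions, the regrets differ by at most $2L/T$. Hence $|r(\omega,\ell)-r(\omega,\ell')|\le4L$.

There are $(T^2+1)^{dT}$ loss sequences whose entries are multiples of $T^{-2}$. Let $S$ be the least integer above $2dT^3\log(T^2+1)$, and draw $\omega_1,\dots,\omega_S$ independently. For each such sequence $\ell$, Hoeffding's inequality gives

$$
\mathbb P\Big(\frac1S\sum_{s=1}^Sr(\omega_s,\ell)>\bar R+2L\Big)\le e^{-S/(2T^2)}<(T^2+1)^{-dT}.
$$

By a union bound and the previous paragraph, some list $\omega_1,\dots,\omega_S$ has average regret at most $\bar R+6L$ on every loss sequence.

Fix this list as part of the strategy. The leader privately draws a uniform $s\in[S]$ and sends it in $\lceil\log_2S\rceil$ frames, at cost $\mathcal O(LF\log(dT))$. The team then runs Algorithm 1 with $\omega_s$. The remaining losses, padded with zeros, form a fixed sequence of length $T$, and the claim follows. ∎

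### B.4 Proof of Theorem 4.1

The notation in this section is local. We construct one randomized adversary that works against all deterministic strategies. This suffices, since we can condition on all of the players' random bits.

**Losses.** The adversary chooses $x_t,y_t\in[-1,1]$ and sets

$$
\ell_t(1)=\tfrac12+\tfrac14x_t,\qquad\ell_t(2)=\ell_t(3)=0,\qquad\ell_t(4)=\tfrac12+\tfrac14y_t .
$$

Let $b_t=1$ if the players choose the arms $(1,2,3)$, and let $b_t=-1$ if they choose $(2,3,4)$. Otherwise call the round *bad* and let $b_t=0$.

Put $g_t=y_t-x_t$ and $\bar\ell_t=(\ell_t(1)+\ell_t(4))/2\in[1/4,3/4]$. In a round that is not bad, the team pays $\bar\ell_t-b_tg_t/8$. In a bad round, it either has a collision or uses both arms $1$ and $4$, so it pays at least $\bar\ell_t+1/8$. Let $G$ be the running sum of the $g_t$, and let $N_{\rm bad}$ be the running number of bad rounds. At the end of the game,

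$$
8R_T\ge|G|-\sum_tb_tg_t+N_{\rm bad}. \tag{11}
$$

**The adversary.** Let $D=\lfloor T^{2/5}\rfloor$ and $H=D^{3/2}/16$, and take $T$ large enough that $D\le H/2$. The adversary plays at most $\lfloor T/D\rfloor$ phases of $D$ rounds each. It starts a new phase only if $|G|<H$. After its last phase, it plays $x_t=y_t=0$.

In a phase, let $p$ be the initial value of $G/H$, and let $z_t=p-b_t\in[-2,2]$. The adversary runs projected online gradient ascent on $[-1,1]$, with iterates $\phi_t$, gradients $z_t$, initial point $0$ and step size $1/(2\sqrt D)$. With step size $a$, the regret of this method against any point of $[-1,1]$ is at most $\frac1{2a}+\frac a2\sum_tz_t^2$ (Zinkevich, 2003). Hence, over the phase,

$$
\sum_tz_t\phi_t\ge\Big|\sum_tz_t\Big|-2\sqrt D. \tag{12}
$$

Let $\psi_t^s=(\phi_t+s)/2$ for $s=\pm1$, and let $\theta=1/(8\sqrt D)$. At the start of the phase, the adversary selects one of five modes.

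- With probability $1-\theta$, it picks uniformly one of the three *null* modes, in which $(x_t,y_t)$ equals $(0,0)$, $(\psi_t^{1},\psi_t^{1})$ or $(\psi_t^{-1},\psi_t^{-1})$.
- With probability $\theta$, it picks a uniform sign $s$ and plays the *attack* mode $(x_t,y_t)=(0,\psi_t^s)$.

**Potential.** Let $X=G^2/(2H)-\sum_tb_tg_t+N_{\rm bad}$. During a phase, $X$ increases by

$$
\sum_tz_tg_t+\frac1{2H}\Big(\sum_tg_t\Big)^2+\#\{\text{bad rounds in the phase}\}.
$$

In a null mode, only the last term remains. In an attack mode, (12) gives $\sum_tz_tg_t\ge-\sqrt D$, whatever the players do. We show that each phase increases $X$ by at least $1/8$ in conditional expectation. Fix the history before the phase.

Suppose first that some null mode leads to a bad round. Then the expected increase is at least $(1-\theta)/3-\theta\sqrt D\ge1/8$.

Suppose next that no null mode leads to a bad round. In all three null modes, player 2 then sees zero loss and no collision in every round, so it takes the same actions. Its action determines the profile in a round that is not bad. Hence the three null modes produce the same profiles and the same iterates $\phi_t$.

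Both attack modes also produce these profiles, by induction over the rounds. Indeed, as long as the profiles agree:

- player 1 has the same feedback as in the mode $(0,0)$;
- player 3 has the same feedback as in the mode $(\psi^s_t,\psi^s_t)$;
- player 2 has the same feedback as in every null mode.

In particular, $\sum_t\phi_t$ does not depend on $s$. The average over $s$ of $(\sum_tg_t)^2=(\sum_t\phi_t+sD)^2/4$ is therefore at least $D^2/4$. The expected increase of $X$ is at least

$$
\theta\Big(\frac{D^2}{8H}-\sqrt D\Big)=\theta\sqrt D=\frac18 .
$$

**Combining the bounds.** Let $\nu$ be the number of phases played. After the last phase, $X$ does not decrease, so $\mathbb E[X]\ge\mathbb E[\nu]/8$ at the end of the game.

Since $|g_t|\le1$, the final value of $G$ satisfies $|G|\le H+D\le3H/2$. Hence $|G|-G^2/(2H)\ge0$. If $\nu<\lfloor T/D\rfloor$, then also $|G|\ge H$, and so $|G|-G^2/(2H)\ge3H/8$. By (11),

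$$
8\,\mathbb E[R_T]\ \ge\ \mathbb E\Big[\frac\nu8+|G|-\frac{G^2}{2H}\Big]\ \ge\ \frac18\min\big\{\lfloor T/D\rfloor,\ 3H\big\}=\Omega(T^{3/5}).\qquad∎
$$
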